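# A Logarithmic Threshold for Decision-Corrected Fluid Approximation under Limited Flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluid approximation sizes a newsvendor network by replacing random demand with a deterministic $T$-period arrival-rate profile. Er and Liu (2025) showed that there may be no profile that leads to the optimal capacity. We determine how many periods are needed to come close. Consider networks with $n$ customer classes in which each resource pool serves at most $d$ classes. The number of pools, the service rates, and the positive costs and penalties are arbitrary. We prove that $e^{O(d^2/\varepsilon)}\log n$ periods suffice: for any capacity plan, there is a profile whose fluid solution, with ties broken lexicographically, costs at most $1+\varepsilon$ times as much under every demand realization.

For fixed $d\ge2$, the logarithm is a threshold. The worst-case cost ratio of the best profile tends to $1$ if $T/\log n\to\infty$. If $T/\log n\to0$, it tends to $d$, the ratio obtained by ignoring flexibility. For large $n$ and $T\le\sqrt n$, the worst-case relative excess cost lies between constant multiples of $1/(\ell\log\ell)$ and $1/\ell$, where $\ell=\log(10+T/\log n)$. With a larger constant in front of $\log n$, a near-optimal profile for an empirical distribution can be computed by random sampling and three linear programs.

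## 1. Introduction

A newsvendor with unit cost $c$ and lost-sales penalty $p>c$ needs only one number from the demand distribution. Treating the $(1-c/p)$-quantile as certain demand gives the optimal order. This paper concerns the network version,

$$\min_{b\ge0}\ J(b):=c^\top b+\mathbb E\,\pi(b,D),\qquad \pi(b,D):=\min_{x\ge0}\{p^\top(D-Rx):Ax\le b,\ Rx\le D\}.\tag{P1}$$

Here $b$ lists the capacities of $m$ resource pools and $D$ lists the demands of $n$ customer classes. Each coordinate of $x$ assigns one class to one pool. The matrix $R$ records the class served, and $A$ records the capacity consumed.

### 1.1. Connection between (P1) and fluid approximation

A fluid model takes a profile $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_T)\in(\mathbb R_+^n)^T$ and solves

$$\min_{b\ge0}\ c^\top b+\frac1T\sum_{t=1}^T\pi(b,\lambda_t).\tag{P2}$$

The customary input, mean demand, gives biased capacities. Er and Liu (2025) proposed choosing the profile for the decision it produces. They call it *decision-corrected* if the solution of (P2) also solves (P1). They characterize when such a profile exists and show that it can fail to exist with two classes and three pools.

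### 1.2. Why count periods?

A failure of exact existence does not tell a planner how much is lost. Nor does it say whether the approach scales. If the profile had to grow in proportion to the network, it would be no more compact than a large scenario set. We therefore ask:

***How many periods must a fluid model have before some profile yields near-optimal capacity, whatever the demand distribution?***

We answer this for networks of *flexibility* at most $d$, meaning that each pool serves at most $d$ classes. A class may be served by any number of pools. Some restriction of this kind is necessary (Example 1). Our contributions are as follows.

- **Logarithmically many periods suffice.** With $T\ge e^{Cd^2/\varepsilon}\log n$, any plan is matched within a factor $1+\varepsilon$, on every demand realization, by a fluid solution (Theorem 1).
- **Fewer periods give no worst-case benefit.** For fixed $d$ and $T=o(\log n)$, the worst-case ratio tends to $d$, which a single period already guarantees (Theorem 2).
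- **The dependence on accuracy is nearly tight.** For fixed $d\ge2$, large $n$ and $T\le\sqrt n$, we determine the worst-case excess cost up to a factor $O(\log\ell)$ (Theorem 3). In particular, $\mathrm{poly}(1/\varepsilon)\log n$ periods do not suffice.
- **A profile can be built from data.** A randomized algorithm using three linear programs achieves $C(d,\varepsilon)\log n$ periods, with a larger constant than in Theorem 1 (Theorem 4).

These results identify orders of growth. Their constants are too large to prescribe $T$ in a particular application.

Section 2 discusses related work, and Section 3 sets up the model. Section 4 states the upper and lower bounds, Section 5 gives the construction, and Section 6 concludes. Proofs appear in the appendices.

## 2. Literature Review

### 2.1. Predict-then-optimize methods

*Point forecasts.* The closest work is Er and Liu (2025); see also the tutorial of Liu (2026). Their Theorem 3 describes the fluid-optimal capacities through dual variables, and our Lemma 1 is a form of that description. They do not bound the loss when exact correction fails. Homem-de-Mello et al. (2024) give conditions under which one scenario suffices in a two-stage program. Hemmati Golsefidi and Pisinger (2026) search numerically for a few synthetic scenarios that induce good decisions.

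*Sampling and scenario reduction.* Multiplicative guarantees for sample average approximation (SAA) use sample sizes polynomial in the problem size and in the ratio of recourse to first-stage costs (Charikar et al. 2005, Swamy and Shmoys 2012). Scenario reduction approximates the distribution or the cost function (Henrion and Römisch 2022, Rujeerapaiboon et al. 2022, Bertsimas and Mundru 2023). Our profiles need not approximate either. Their length is logarithmic in $n$ and independent of the cost ratio.

### 2.2. Flexible capacity and dimension reduction

Problem (P1) comes from the literature on newsvendor networks (Van Mieghem and Rudi 2002) and stochastic fluid staffing (Harrison and Zeevi 2005). Pools with few skills are central to flexibility design (Jordan and Graves 1995, Bassamboo et al. 2010).

Our proofs borrow several ideas. Sampling a mixed strategy gives a logarithmic-size *approximate* dual solution (Lipton and Young 1994). The additional difficulty here is that a fluid model buys a pool only if its dual constraint is *exactly* tight. Lemma 3 is a weighted relative of the additive sparsifiers of Bansal et al. (2019). Randomized boundaries between scales, used in Lemma 5, are familiar from $\ell_1$ sketching (Li et al. 2021). Our first lower bound uses concentration of measure in the spirit of Feige and Schechtman (2002). The second is related to recursive obstructions to dimension reduction in $\ell_1$ (Brinkman and Charikar 2005, Andoni et al. 2011).

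## 3. Two-Stage Decision-Making Model

### 3.1. Problem setup

We assume that $n\ge2$, that $c$ and $p$ are positive, and that demand is bounded. Every class has a compatible pool and every pool has a compatible class. Let $a_{hi}>0$ be the capacity of pool $h$ needed per unit of class $i$, with $a_{hi}=\infty$ for incompatible pairs.

The multi-period objective of Er and Liu, divided by the horizon, is (P1) with $D$ the demand in a uniformly chosen period. Thus (P1) allows any dependence across classes and periods. Logarithms are natural, $|z|$ is the sum of the entries of $z\ge0$, and $C$ denotes an absolute constant whose value may change.

For the upper bounds we use *normalized units*. We measure capacity in money, so that every pool has unit cost. We multiply class-$i$ demand by $s_i=\min\{p_i,\min_hc_ha_{hi}\}$ and divide its penalty by $s_i$. Pool $h$ then has the rate vector $\mu_h\in[0,1]^n$ given by $\mu_{hi}=s_i/(c_ha_{hi})$, with at most $d$ nonzero entries. Moreover,

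$$p_i\ge1,\quad\text{and either } p_i=1\text{ or }\mu_{hi}=1\text{ for some }h.\tag{1}$$

For a price vector $u\ge0$, define

$$f_h(u)=\max_i\mu_{hi}u_i,\qquad g_b(u)=\sum_hb_hf_h(u),\qquad \Gamma_b(u)=|b|-g_b(u).$$

Since $g_b$ is the support function of the set of demands that $b$ can serve, duality gives

$$|b|+\pi(b,D)=\max_{0\le u\le p}\{u^\top D+\Gamma_b(u)\}.\tag{2}$$

The *winner* of pool $h$ at $u$ is the first compatible class that attains $f_h(u)$. The *load* $\mathsf L(b,u)$ is the demand served when every pool works only on its winner. That is, $\mathsf L_i(b,u)=\sum_hb_h\mu_{hi}\mathbf 1\{i\text{ wins }h\}$. Hence $u^\top\mathsf L(b,u)=g_b(u)$ and $\pi(b,\mathsf L(b,u))=0$.

### 3.2. Decisions that a fluid model can produce

**Definition 1 (Inducible plan).** A plan $b$ is *$T$-inducible* if it solves (P2) for some $T$-period profile.

Call $u_1,\dots,u_T\in[0,p]$ a *price system* if $\frac1T\sum_tf_h(u_t)\le1$ for every pool $h$. A pool is *tight* if equality holds.

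**Lemma 1 (Price conditions).** *A plan $b$ is $T$-inducible if and only if it buys only tight pools of some price system. In that case $\lambda_t=\mathsf L(b,u_t)$ induces it.*

**Example 1 (Flexibility must be limited).** In original units, take $d$ classes with unit requirements and penalty $d$. Each class has a dedicated pool of cost $1$, and one further pool of cost $T+1$ serves all classes. One unit of demand arrives at a uniformly random class.

The dedicated pools force $u_{ti}\le T$, so the flexible pool is never tight. Every inducible plan therefore costs at least $d$, whereas the optimum is at most $T+1$. With $d=n$, a constant ratio requires $\Omega(n)$ periods. ∎

**Definition 2 (Worst-case ratio).** Let $\rho_d(n,T)$ be the supremum of

$$\inf\{J(b):b\text{ is }T\text{-inducible}\}\big/\min_bJ(b)$$

over networks with at most $n$ classes and flexibility at most $d$, and over demand distributions with $\min J>0$.

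## 4. Existence of Nearly Unbiased Fluid Approximation

### 4.1. Universal existence with logarithmically many periods

Let $b^*(\boldsymbol\lambda)$ be the lexicographically smallest solution of (P2).

**Theorem 1 (Universal near-correction).** *Let $\varepsilon\in(0,1]$ and $T\ge e^{Cd^2/\varepsilon}\log n$. In any network with $n$ classes and flexibility at most $d$, every plan $b^0$ admits a $T$-period profile $\boldsymbol\lambda$ such that $b=b^*(\boldsymbol\lambda)$ satisfies*

$$c^\top b+\pi(b,D)\le(1+\varepsilon)\,c^\top b^0+\pi(b^0,D)\qquad\text{for all }D\in\mathbb R^n_+.\tag{3}$$

*If $p_i\le P\min_hc_ha_{hi}$ for all $i$, where $P\ge1$, then $T\ge P^3(2^d/\varepsilon)^{Cd}\log n$ also suffices.*

Taking $b^0$ optimal gives $\rho_d(n,T)\le1+\varepsilon$. Because (3) holds for every realization, the same factor applies to conditional value-at-risk and to worst-case expected cost. If $b^0$ is estimated from data, its out-of-sample cost guarantee passes to $b^*(\boldsymbol\lambda)$ with that factor.

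**Remark 1 (Ties).** For given $(A,R,p,T)$ and all $c$ outside finitely many hyperplanes, (P2) has a unique optimal capacity for every profile. The tie-breaking rule then plays no role; see Appendix A.

### 4.2. The threshold and the rate of convergence

**Theorem 2 (No benefit below the threshold).** *We always have $\rho_d(n,T)\le d$. For every $d\ge2$ and $\delta>0$, there is $c_0>0$ such that*

$$\rho_d(n,T)\ge d-\delta\qquad\text{whenever }1\le T\le c_0\log n.$$

Together, Theorems 1 and 2 show that, for fixed $d$,

$$\rho_d(n,T)\to\begin{cases}d&\text{if }T/\log n\to0,\\ 1&\text{if }T/\log n\to\infty.\end{cases}$$

In the lower bound, the valuable pools serve classes whose demands never occur together. Slightly cheaper pools serve classes whose demands nearly coincide. A short profile cannot distinguish the two kinds, so the fluid model passes over almost all the valuable ones.

**Theorem 3 (Rate).** *Fix $d\ge2$. There are $c_1,C_d>0$ such that, for all sufficiently large $n$ and $1\le T\le\sqrt n$,*

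$$1+\frac{c_1}{\ell\log\ell}\ \le\ \rho_d(n,T)\ \le\ 1+\frac{C_d}{\ell},\qquad \ell=\log\Big(10+\frac T{\log n}\Big).$$

Thus, for fixed $d\ge2$ and large $n$, accuracy $\varepsilon$ takes $\exp(\varepsilon^{-1+o(1)})\log n$ periods, where $o(1)$ refers to $\varepsilon\to0$.

**Remark 2 (Scope of the lower bounds).** Both lower bounds use unit capacity requirements and allow the most favorable tie-breaking. They remain valid if the periods of (P2) may have arbitrary weights. They therefore apply to any method that replaces demand by $T$ weighted scenarios and re-solves the model.

## 5. Correction Method for Fluid Approximation

We work in normalized units. Let $K=\lfloor\varepsilon T/20\rfloor$ and $\alpha=K/T$. The construction divides the periods into three kinds.

- The $T-2K$ *base* periods carry sampled prices $V_t$. They make the pools of a good plan almost tight.
- The $K$ *test* periods carry random prices $W_t$. The loads of a sparse plan at these prices reveal its pools. Any plan that nearly reproduces the loads must therefore provide nearly the same service.
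- The $K$ *flat* periods start at the all-ones price $\mathbf 1$. Raising these prices afterward supplies tight pools that repair the remaining shortfall cheaply.

To leave room for the last two kinds, we use the adjusted costs

$$\tilde c_h=\frac{1-\alpha f_h(\mathbf 1)-\frac1T\sum_{t\text{ test}}f_h(W_t)}{1-2\alpha}\in\Big[1,\frac1{1-2\alpha}\Big].\tag{4}$$

The law of $W_t$ and the tolerance $\eta$ are specified in Appendix B.1.

**Algorithm 1. Data-guided computation of a nearly decision-corrected profile**

*Input:* a network, an empirical demand distribution, $T$ and $\varepsilon$.

**Step 1: Build reference prices.**
1. Draw the test prices $W_t$.
2. Solve the SAA problem with costs $\tilde c$. Let $b'$ be its solution and $U$ its random dual price vector. If $b'=0$, return the zero plan and profile. Otherwise rescale so that $|b'|=1$.
3. Draw the base prices $V_t$ independently from the law in Lemma 5, applied to $U$ with accuracy $\eta/2$. Write $\bar u_t$ for the reference price $V_t$, $W_t$ or $\mathbf 1$ of period $t$.

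**Step 2: Make the prices exact.**
1. Thin $b'$ to a sparse plan $\tilde b$ by Lemma 3, and set $\tilde\lambda_t=\mathsf L(\tilde b,\bar u_t)$.
2. Obtain a solution $b^1$ and dual prices $u_t$ of
$$\min_{b\ge0}\ \sum_h\big(1-\alpha f_h(\mathbf 1)\big)b_h+\frac1T\sum_{t\text{ not flat}}\pi(b,\tilde\lambda_t).\tag{5}$$
3. With $F_h=\frac1T\sum_{t\text{ not flat}}f_h(u_t)$, set $u_t=v$ in every flat period, where
$$v_i=\min\Big\{p_i,\ \min_{h:\mu_{hi}>0}\frac{1-F_h}{\alpha\mu_{hi}}\Big\}.\tag{6}$$

**Step 3: Calculate the profile.** Solve the SAA problem with unit costs using only the tight pools of $(u_t)$. Return its solution $b$ and $\lambda_t=\mathsf L(b,u_t)$.

**Theorem 4 (Guarantee for Algorithm 1).** *For every $d$ and $\varepsilon\in(0,1]$ there is $C(d,\varepsilon)$ with the following property. Suppose that the flexibility is at most $d$ and $T\ge C(d,\varepsilon)\log n$. Then the returned plan $b$ solves (P2) for the returned profile. With probability at least $1/2$, its empirical cost is at most $1+\varepsilon$ times the empirical optimum.*

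Success can be checked against the SAA optimum, so the algorithm can be repeated until it succeeds. The smaller constant of Theorem 1 comes from replacing the SAA problem in Step 1 with a fixed-point argument.

## 6. Conclusion

When each pool has a bounded number of skills, a fluid model with $O(\log n)$ well-chosen periods produces capacities of any fixed relative accuracy. With $o(\log n)$ periods, its worst case is asymptotically that of a single period.

Three questions remain open: whether the dependence on $d$ can be made polynomial for fixed accuracy, whether the factor $\log\ell$ in Theorem 3 can be removed, and whether the constant of Theorem 1 can be attained efficiently.

## Appendix A. Price Conditions and Ties

**Proof of Lemma 1.** By (2), the dual of (P2) maximizes $\frac1T\sum_tu_t^\top\lambda_t$ over price systems. Necessity is complementary slackness. Conversely, suppose that $b$ buys only tight pools, and let $\lambda_t=\mathsf L(b,u_t)$. Then $b$ has fluid cost $|b|$. By (2), any plan $\hat b$ has fluid cost at least $\frac1T\sum_t[g_b(u_t)+\Gamma_{\hat b}(u_t)]\ge|b|$. ∎

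**Ties.** Write (P2) as a linear program in standard form, in original units. Its constraint matrix depends on neither $\boldsymbol\lambda$ nor $c$. The difference of two feasible solutions is a sum of circuits, that is, minimal-support kernel vectors, each agreeing with the difference in sign (Rockafellar 1969). Each summand is therefore a feasible direction. There are finitely many circuits up to scaling.

If two optimal solutions have different capacities, some circuit with nonzero capacity part has zero cost. This puts $c$ on one of finitely many hyperplanes and proves Remark 1.

Now let $c^\delta=c+(\delta,\delta^2,\dots,\delta^m)$. For small $\delta>0$, every circuit that lexicographically decreases $(\text{objective},b_1,\dots,b_m)$ has negative cost under $c^\delta$. Hence, for every profile, any optimal capacity under $c^\delta$ equals $b^*(\boldsymbol\lambda)$ under $c$.

It is therefore enough to prove (3) for *some* inducible plan. Applying that statement to $c^\delta$, with accuracy $\varepsilon/2$ and $\delta$ small, gives Theorem 1.

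## Appendix B. Proofs of the Upper Bounds

We use normalized units. For $T$ as in the theorems, $\alpha\in[\varepsilon/40,\varepsilon/20]$. Say that $b$ *covers $b'$ up to $\delta$* if there is $z\ge0$ with $|z|\le\delta$ and

$$g_{b'}(u)\le g_b(u)+z^\top u\qquad\text{for all }u\ge0.$$

Errors add when this relation is composed.

### B.1. Test prices

Set

$$\theta=\frac1{\lceil30d^3/\alpha^2\rceil},\quad r=\Big\lceil\frac{\log(1/\theta)}\theta\Big\rceil,\quad \phi=6^{-d}\theta^{11},\quad q_0=\Big(\frac\phi{4r+1}\Big)^{d+1},\quad \eta=(\theta^7\phi q_0)^2.$$

Then $1/\eta\le(2^d/\varepsilon)^{Cd}$.

To draw a test price, first choose a background level $\kappa_0$ uniformly from $\{0,\dots,4r\}$. Independently for each class $j$, set $\kappa_j=\kappa_0$ with probability $1-\phi$, and otherwise draw $\kappa_j$ uniformly from the same set. With independent uniform $\xi_j\in[0,1]$, put

$$W_j=\tfrac12e^{-\theta(\kappa_j+\xi_j)}\in[\theta^5,\tfrac12].$$

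A *pattern* is an event that prescribes $\kappa_0$ and the levels of at most $d$ classes. It has probability at least $q_0$.

Pool $h$ is *nearly tied* if two of its classes satisfy $|\log(\mu_{hi}W_i/\mu_{hj}W_j)|\le4\theta^{-5}\sqrt\eta$. Since the $\xi_j$ are uniform, this has probability at most $4d^2\theta^{-6}\sqrt\eta$.

Call $K$ draws *representative* if each of the following events has empirical frequency within $\eta$ of its probability:

- a given pattern occurs and a given class wins a given pool;
- a given pool is nearly tied.

**Lemma 2 (Sampling).**
*(a) If $K\ge C\eta^{-3}\log n$, then $K$ independent test prices are representative with probability at least $0.9$.*

*(b) Let $V\in[0,M]^n$ be random, with $M\ge1$. With probability at least $0.9$, the average of $f_h$ over $N\ge C(M/\eta)^3\log n$ independent copies of $V$ is within $\eta/2$ of $\mathbb Ef_h(V)$ for all $h$.*

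*Proof.* (a) Each event is specified by a pattern, a support, a class, and at most $d^2$ comparisons of ratios $W_i/W_j$ with thresholds. These events cut out at most $(rn)^{Cd}(2K+1)^{d^2}$ subsets of any $2K$ draws. The inequality of Vapnik and Chervonenkis (1971) bounds the failure probability by $4e^{-K\eta^2/8}$ times this number.

(b) Round the rates down to multiples of $\eta/(8M)$. This changes each $f_h$ by at most $\eta/8$ and leaves at most $(9Mn/\eta)^d$ rate vectors. By Hoeffding's inequality, each has a deviation above $\eta/4$ with probability at most $2e^{-N\eta^2/(8M^2)}$. Take a union bound. ∎

### B.2. Thinning a plan

The *depth* of class $j$ in a nonzero vector $\mu\ge0$ is $\theta^{-1}\log(\max_k\mu_k/\mu_j)\in[0,\infty]$. Given an integer $\tau\in[r,2r)$, let $S(\mu)$ be the set of classes of depth at most $\tau$. Then

$$\mu_{hj}<\theta\qquad\text{for }j\notin S(\mu_h).\tag{7}$$

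Pool $h$ is *regular* if no depth of $\mu_h$ lies in $[\tau-3,\tau+3]$. Given an ordering of the classes, the *owner* of a set is its first class. The owner of pool $h$ is the owner of $S(\mu_h)$.

**Lemma 3 (Thinning).** *Let $|b'|=1$. One can choose $\tau$, an ordering, and a random plan $\tilde b$ with $|\tilde b|\le1$ such that:*

1. *$\tilde b$ buys only regular pools that $b'$ buys;*
2. *each class owns at most $\theta^{-5}$ pools that $\tilde b$ buys;*
3. *with probability at least $3/4$, $\tilde b$ covers $b'$ up to $25d^2\theta$.*

*Proof.* Each pool is irregular for at most $7d$ values of $\tau$. Choose $\tau$ so that the irregular pools carry capacity at most $7d/r\le7d\theta$. Deleting them gives a plan $b''$ that covers $b'$ up to $7d^2\theta$.

*Sampling.* Order the classes by increasing $\deg_i=\sum_{h:i\in S(\mu_h)}b''_h$. Note that $\sum_i\deg_i\le d$. Let $B_i\le\deg_i$ be the capacity owned by $i$. If $B_i>0$, draw $\theta^{-5}$ of the pools owned by $i$, independently and in proportion to $b''$. Give each draw capacity $\theta^5B_i$. This defines $\tilde b$ and proves the first two claims.

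*A uniform error bound.* Represent pool $h$ by the set

$$e_h=\{(j,\lfloor\mu_{hj}/\theta\rfloor):\mu_{hj}\ge\theta\}\subseteq\{1,\dots,n\}\times\{1,\dots,1/\theta\}.$$

For a set $X$ of such pairs, let $G(X)=\sum_h(b''_h-\tilde b_h)\mathbf 1\{e_h\cap X\ne\emptyset\}$.

For $s\ge0$, let $n_s$ count the classes of degree above $2^{-s-1}$. Let $G_s$ be the contribution to $G$ of the owners with degree in $(2^{-s-1},2^{-s}]$. By (7) and the ordering, $G_s(X)$ depends on only $n_s/\theta$ pairs. It is a centered sum of at most $n_s\theta^{-5}$ independent terms, each of range at most $2^{-s}\theta^5$.

Hoeffding's lemma gives variance proxy $n_s4^{-s}\theta^5/4$. The expected maximum of $N$ variables with variance proxy $\sigma^2$ is at most $\sqrt{2\sigma^2\log N}$. Hence $\mathbb E\max_XG_s(X)\le n_s2^{-s}\theta^2$. Also $\sum_sn_s2^{-s}\le4\sum_i\deg_i\le4d$. By Markov's inequality, with probability at least $3/4$,

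$$\max_XG(X)\le16d\theta^2.$$

*From the uniform bound to a cover.* Let $w(X)=\sum_hb''_h\,\#(e_h\cap X)$, and let $X^*$ maximize $G-\theta w$. Comparison with the empty set gives $w(X^*)\le16d\theta$. For every $X$, maximality gives $G(X\cup X^*)-G(X^*)\le\theta w(X)$. The left side is the contribution to $G(X)$ of the pools that miss $X^*$. Therefore

$$G(X)\le\sum_{x\in X}y_x,\qquad y_x=\sum_{h:x\in e_h}b''_h\big(\theta+\mathbf 1\{e_h\cap X^*\ne\emptyset\}\big),$$

and $|y|\le d\theta+d\,w(X^*)\le17d^2\theta$.

Apply this to $X=\{(j,a):a\theta u_j>s\}$ and integrate over $s>0$. Writing $\hat f_h$ for $f_h$ with rates rounded down to multiples of $\theta$, we obtain

$$\sum_h(b''_h-\tilde b_h)\hat f_h(u)\le\sum_{j,a}y_{(j,a)}u_j.$$

Finally, $0\le f_h(u)-\hat f_h(u)\le\theta\sum_{j:\mu_{hj}>0}u_j$, so rounding adds $d\theta$. The three errors total at most $25d^2\theta$. ∎

### B.3. Loads identify a sparse plan

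Write $\widehat{\mathbb E}$ for the average over the test periods.

**Lemma 4 (Identification).** *Suppose that the test prices are representative and that $\tilde b$ is as in Lemma 3. Let $b$ be any plan with $|b|\le2$, and put $\mathrm{res}_i=\widehat{\mathbb E}\,|\mathsf L_i(b,W)-\mathsf L_i(\tilde b,W)|$. If $\sum_i\mathrm{res}_i\le\phi q_0$, then $b$ covers $\tilde b$ up to $4d\theta$.*

*Proof.* We show that the two plans put nearly equal mass in small disjoint boxes of rate vectors.

*Boxes.* Take a set $S$ of at most $d$ classes, with owner $i$. Take integers $(k_j)_{j\in S}$ with $k_i=0$ and $k_j\ge k^*-\tau+1$, where $k^*=\max_{j\in S}k_j$. Put $k_0=k^*-\tau-1$ and $x_j(\mu)=\theta^{-1}\log(\mu_j/\mu_i)$. The corresponding box is

$$Q=\{\mu:\ \mu_i>0,\ \ k_j-1\le x_j<k_j\ (j\in S\setminus\{i\}),\ \ x_j<k_0\ (j\notin S)\}.$$

For $\mu\in Q$ we have $\max_jx_j\in[k^*-1,k^*]$, and hence $S(\mu)=S$. Distinct boxes are therefore disjoint.

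Let $\mu^\xi$ have entries $\mu_je^{-\theta\xi_j}$, and define

$$\mathrm{mass}_b(Q)=\sum_hb_h\mu_{hi}\,\mathbb P_\xi(\mu_h^\xi\in Q).$$

Passing from $\mu_h$ to $\mu_h^\xi$ changes each depth by at most $1$. So if $h$ is regular, $\mu^\xi_h$ always lies in a box, namely the one with $S=S(\mu_h)$ and $k_j=\lfloor x_j(\mu_h^\xi)\rfloor+1$ for $j\in S\setminus\{i\}$. At most $3^d$ boxes arise as $\xi$ varies. Call $Q$ *relevant* if $\mathrm{mass}_{\tilde b}(Q)>0$. Each class owns at most $3^d\theta^{-5}$ relevant boxes.

*Reading masses from loads.* By inclusion–exclusion, $\mathbf 1_Q$ is a signed sum of at most $2^d$ indicators of sets

$$O=\{\mu:\ \mu_i>0,\ \ x_j<k'_j\ (j\in S\setminus\{i\}),\ \ x_j<k_0\ (j\notin S)\},\qquad k_j'\in\{k_j-1,k_j\}.$$

Associate with $O$ the pattern $E$ given by $\kappa_i=2r$, $\kappa_j=2r+k'_j$ for $j\in S\setminus\{i\}$, and $\kappa_0=2r+k_0$. All these levels lie in $\{0,\dots,4r\}$.

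Almost surely, $i$ wins a compatible pool $h$ exactly when $x_j(\mu^\xi_h)<\kappa_j-\kappa_i$ for all $j\ne i$. Given $E$, the classes of $h$ outside $S$ all have level $\kappa_0$, except with probability at most $d\phi$. Using representativeness,

$$\left|\frac{\widehat{\mathbb E}\,\mathbf 1\{E,\ i\text{ wins }h\}}{\mathbb P(E)}-\mathbb P_\xi(\mu_h^\xi\in O)\right|\le d\phi+\frac\eta{q_0}\le(d+1)\phi.$$

Multiply by $(b_h-\tilde b_h)\mu_{hi}$, and sum over the pools and the sets $O$. This gives

$$|\mathrm{mass}_b(Q)-\mathrm{mass}_{\tilde b}(Q)|\le2^d\Big[\frac{\mathrm{res}_i}{q_0}+(d+1)\phi\sum_h(b_h+\tilde b_h)\mu_{hi}\Big].$$

The sum of these differences over relevant boxes is at most

$$6^d\theta^{-5}\phi\,[1+3d(d+1)]\le7d^2\theta^6.\tag{8}$$

*Comparing service.* Let $a^Q_j=e^{\theta(k_j-2)}$ on $S$ and $a_j^Q=0$ elsewhere. Let $f_Q(u)=\max_ja^Q_ju_j$. Since $k^*<\tau<2r$, we have $|a^Q|\le d\theta^{-3}$.

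If $\mu_h^\xi\in Q$, then $\mu_{hi}a_j^Q\le\mu_{hj}\le e^{3\theta}\mu_{hi}a^Q_j$ for $j\in S$. Disjointness of the boxes thus gives

$$g_b(u)\ge\sum_{Q\text{ relevant}}\mathrm{mass}_b(Q)f_Q(u).$$

If $h$ is also regular, then (7) shows that $\mu_{hj}\le\mu_{hi}a^Q_j+3\theta$ for every $j$. Hence

$$g_{\tilde b}(u)\le\sum_{Q\text{ relevant}}\mathrm{mass}_{\tilde b}(Q)f_Q(u)+3\theta\sum_h\tilde b_h\sum_{j:\mu_{hj}>0}u_j.$$

Subtract, and use (8) together with $f_Q(u)\le(a^Q)^\top u$. The resulting error is at most $3d\theta+7d^3\theta^3\le4d\theta$. ∎

### B.4. From approximate prices to exact prices

**Proposition 1.** *Suppose that the test prices are representative and the base prices lie in $[0,p]$. Let $b'\neq0$, and suppose that $\bar F_h=\frac1T\sum_tf_h(\bar u_t)$ satisfies*

$$\bar F_h\le1+\eta\ \text{ for all }h,\qquad\bar F_h\ge1-\eta\ \text{ whenever }b'_h>0.\tag{9}$$

*Then Step 2 of Algorithm 1, applied to $b'/|b'|$, produces a price system. With probability at least $3/4$, some plan $b$ that buys only its tight pools satisfies $\Gamma_b\le\Gamma_{b'}+3\alpha|b'|$ on $[0,p]$.*

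*Proof.* By homogeneity, take $|b'|=1$. The plan $\tilde b$ loses no demand in (5). Hence $|b^1|\le1/(1-\alpha)\le1+2\alpha$.

*The plan $b^1$ nearly reproduces the test loads.* In each test period, let $y_t$ be the sign vector of $\tilde\lambda_t-\mathsf L(b^1,W_t)$, and let $w_t=W_t+\sqrt\eta\,y_t\in[0,p]$. Compare $b^1$ with $\tilde b$ in (5). Bound $\pi(b^1,\tilde\lambda_t)$ from below by (2), using $w_t$ in test periods and $V_t$ in base periods. Since $\bar u_t^\top\tilde\lambda_t=g_{\tilde b}(\bar u_t)$, rearranging and applying (9) gives

$$\frac1T\sum_{t\text{ test}}\big[\sqrt\eta\,y_t^\top\tilde\lambda_t-g_{b^1}(w_t)+g_{b^1}(W_t)\big]\le\sum_h(\tilde b_h-b^1_h)(1-\bar F_h)\le3\eta.\tag{10}$$

The move from $W_t$ to $w_t$ changes each log-price by at most $2\theta^{-5}\sqrt\eta$. A pool that is not nearly tied therefore keeps its winner. It follows that

$$g_{b^1}(w_t)-g_{b^1}(W_t)\le\sqrt\eta\,\Big[y_t^\top\mathsf L(b^1,W_t)+2\sum_hb^1_h\mathbf 1\{h\text{ nearly tied}\}\Big].$$

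Each pool is nearly tied in at most a fraction $5d^2\theta^{-6}\sqrt\eta$ of the test periods. Substituting into (10) yields

$$\sum_i\mathrm{res}_i\le\big(3/\alpha+20d^2\theta^{-6}\big)\sqrt\eta\le\theta^{-7}\sqrt\eta=\phi q_0.$$

By Lemmas 3 and 4, with probability at least $3/4$ there is $z\ge0$ such that

$$g_{b'}(u)\le g_{b^1}(u)+z^\top u\ \ \text{for all }u\ge0,\qquad|z|\le29d^2\theta\le\alpha^2/d.\tag{11}$$

*The raised prices form a price system.* Duality in (5) gives $F_h+\alpha f_h(\mathbf 1)\le1$, with equality when $b_h^1>0$. Thus (6) gives $\mathbf 1\le v\le p$ and $F_h+\alpha f_h(v)\le1$. The pools bought by $b^1$ remain tight. This paragraph uses neither (9) nor representativeness.

*Repairing the shortfall.* By (1), every class has average price at most $1$ in a price system. Consequently $v_i\le1/\alpha$. For the same reason, every tight pool has $|\mu_h|\ge1$, and so $f_h(v)\ge1/d$. Consider each class $i$.

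- If $v_i<p_i$, a pool $h$ attaining (6) is tight and has $\mu_{hi}v_i=f_h(v)$. Thus $\mu_{hi}\ge\alpha/d$. Add $z_i/\mu_{hi}$ units of this pool. This changes $\Gamma(u)$ by at most $z_i(d/\alpha-u_i)$.
- If $v_i=p_i$, add nothing. Since $p_i\le1/\alpha$, the change, zero, is again at most $z_i(d/\alpha-u_i)$ on $[0,p]$.

The resulting plan $b$ buys only tight pools. By (11),

$$\Gamma_b(u)\le|b^1|-g_{b^1}(u)-z^\top u+\frac d\alpha|z|\le1+3\alpha-g_{b'}(u).\qquad∎$$

### B.5. Removing the dependence on penalties

Optimal dual prices can be large and rare, so sampling them directly need not give (9). The next lemma replaces them with bounded prices.

**Lemma 5 (Bounded prices).** *Let $\delta\in(0,1]$ and $M=e^{6d^2/\delta}$. Let $U\in[0,p]$ be random, with $\mathbb EU_i\le2$ for all $i$. There is a random $V\in[0,p]\cap[0,M]^n$ such that $|\mathbb Ef(V)-\mathbb Ef(U)|\le\delta$ for every function $f(u)=\max_i\mu_iu_i$ in which $\mu\in[0,1]^n$ has at most $d$ nonzero entries.*

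*Proof.* Let $B=2d^2/\delta$, and draw $s$ uniformly from $[0,1]$, independently of $U$. Cut the price axis at the points $e^{(j+s)B}$, $j\ge1$. Let $U^{(0)}$ keep the entries of $U$ up to the first cut. For $j\ge1$, let $U^{(j)}$ keep those in $(e^{(j+s)B},e^{(j+1+s)B}]$. All other entries are set to zero.

Fix $f$, let $S$ be the support of $\mu$, and put $\Phi=\mathbb E\sum_{j\ge0}f(U^{(j)})$. Let $i^*\in S$ attain $f(U)$. Then

$$0\le\sum_jf(U^{(j)})-f(U)\le\sum_{i\in S}\mu_iU_i\,\mathbf 1\{\text{a cut separates }U_i\text{ from }U_{i^*}\}.$$

Here $\mu_iU_i\le\min(U_i,U_{i^*})$. Values $0<x<y$ are separated with probability at most $\log(y/x)/B$, and $x\log(y/x)\le y$. Since $\mathbb E\max_{i\in S}U_i\le2d$, we get

$$\mathbb Ef(U)\le\Phi\le\mathbb Ef(U)+2d^2/B=\mathbb Ef(U)+\delta.$$

Now make the high bands smaller and more frequent. On nonzero vectors, define the measure

$$\nu(\cdot)=\sum_{j\ge1}e^{(j-1)B}\,\mathbb P\big(e^{-(j-1)B}U^{(j)}\in\cdot\big).$$

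Its vectors lie in $[0,p]$, and their nonzero entries lie in $[e^B,M]$. By homogeneity, $\int f\,d\nu=\mathbb E\sum_{j\ge1}f(U^{(j)})$. In particular $\nu(x_i>0)\le2e^{-B}$.

Let $V$ be the coordinatewise maximum of $U^{(0)}$ and the points of an independent Poisson process with intensity $\nu$. Bounding the maximum by the sum gives $\mathbb Ef(V)\le\Phi$. The points that are nonzero somewhere on $S$ have total intensity at most $2de^{-B}$. Keeping only the events that there are zero or one such points gives

$$\mathbb Ef(V)\ge(1-2de^{-B})\Phi\ge\mathbb Ef(U)-4d^2e^{-B}\ge\mathbb Ef(U)-\delta.\qquad∎$$

**Lemma 6 (A good plan with bounded dual prices).** *Let $|b^0|=1$ and $M=e^{6d^2/\alpha}$. There are a plan $b'$ and a random $V\in[0,p]\cap[0,M]^n$ such that $\Gamma_{b'}\le\Gamma_{b^0}+14\alpha$ on $[0,p]$, and $\mathbb Ef_h(V)\le\tilde c_h$ for all $h$, with equality when $b'_h>0$.*

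*Proof.* We cap the prices at $M$ and compensate with an additional demand $z$, chosen as a fixed point. Let $\mathcal Z=\{z\ge0:|z|\le2\}$, and define

$$G_{b,z}(u)=g_{b^0}(u)+z^\top u-g_b(u),\qquad H(b,z)=\max_{u\in[0,p]\cap[0,M]^n}G_{b,z}(u)\ge0.$$

Let $\mathcal S(z)$ be the nonempty convex set of minimizers of $\tilde c^\top b+H(b,z)$ over $b\ge0$. As a comparison plan, take $b^0$ and, for each class with $p_i>1$, add $z_i$ units of a pool with $\mu_{hi}=1$. By (1) and (4), every $b\in\mathcal S(z)$ with $z\in\mathcal Z$ satisfies

$$|b|+H(b,z)\le\frac{1+|z|}{1-2\alpha}\le1+|z|+7\alpha<4.\tag{12}$$

For such $b$ and $z$, the minimax theorem and Lemma 5 with $\delta=\alpha$ give

$$\min_{z'\ge0}\Big\{2|z'|+\max_{u\in[0,p]}G_{b,z-z'}(u)\Big\}=\max_{U\in[0,p],\ \mathbb EU\le2\cdot\mathbf 1}\mathbb E\,G_{b,z}(U)\le H(b,z)+7\alpha.\tag{13}$$

The last step uses the fact that $G_{b,z}$ combines functions covered by Lemma 5 with total absolute weight $1+|z|+|b|\le7$.

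Let $\Psi(z)$ be the set of $z'\ge0$ such that, for some $b\in\mathcal S(z)$,

$$|b|+2|z'|+\max_{u\in[0,p]}G_{b,z-z'}(u)\le1+|z|+14\alpha.\tag{14}$$

This set is nonempty by (12) and (13). It lies in $\mathcal Z$, because the maximum is nonnegative and $14\alpha\le1$. It is convex, because the left side of (14) is jointly convex in $(b,z')$. Its graph is closed, by continuity and the bound $|b|<4$.

Kakutani's theorem gives $z\in\Psi(z)$. Let $b'$ be the corresponding plan. With $z'=z$, inequality (14) implies $\Gamma_{b'}\le\Gamma_{b^0}+14\alpha$ on $[0,p]$.

Finally, $H(\cdot,z)$ is a maximum of affine functions over a compact set. Each of its subgradients therefore has the form $(-\mathbb Ef_h(V))_h$ for a random $V$ in that set. The first-order conditions for $b'\in\mathcal S(z)$ give the remaining claim. ∎

### B.6. Proofs of Theorems 1 and 4

**Proof of Theorem 1.** If $b^0=0$, use the zero profile. Otherwise scale so that $|b^0|=1$. Fix representative test prices by Lemma 2(a), and take $b'$ and $V$ from Lemma 6. Evaluating at $u=0$ shows that $|b'|\le1+14\alpha\le2$. If $b'=0$, it is inducible and already satisfies (3).

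Otherwise, choose base prices that satisfy the conclusion of Lemma 2(b) for $V$. By (4), condition (9) holds. Proposition 1 and Lemma 1 give an inducible plan $b$ with

$$\Gamma_b\le\Gamma_{b^0}+14\alpha+6\alpha\le\Gamma_{b^0}+\varepsilon\quad\text{on }[0,p].$$

By (2), this implies (3).

Both uses of Lemma 2 are valid once $T\ge C\varepsilon^{-1}(M/\eta)^3\log n$. Since $M=e^{6d^2/\alpha}$ and $1/\eta\le(2^d/\varepsilon)^{Cd}$, the first bound on $T$ follows. Under the additional hypothesis, normalized penalties are at most $P$, so $P$ can replace $M$ in Lemma 2(b). Appendix A handles ties. ∎

**Proof of Theorem 4.** Step 2 always gives a price system, so Lemma 1 shows that $b$ solves (P2). Let $\hat J$ be the empirical objective, and let $b'$ be the SAA solution before rescaling. By (4), $\hat J(b')\le\min\hat J/(1-2\alpha)$. This settles the case $b'=0$.

By duality, $\mathbb Ef_h(U)\le\tilde c_h$, with equality when $b'_h>0$. By (1), $\mathbb EU_i\le2$. Apply Lemma 5 with $\delta=\eta/2$, and Lemma 2 with $M=e^{12d^2/\eta}$. For $T\ge C\varepsilon^{-1}(M/\eta)^3\log n$, the hypotheses of Proposition 1 then hold with probability at least $0.8$.

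So with probability at least $0.6$, some plan that buys only tight pools has empirical cost at most $(1+3\alpha)\hat J(b')\le(1+\varepsilon)\min\hat J$. Step 3 does at least as well. ∎

## Appendix C. Proofs of the Lower Bounds

The constructions use original units and unit capacity requirements. A pool is identified with the set $S$ of classes it serves. Write $\|\cdot\|$ for the $\ell_1$ norm and $\vee$ for the coordinatewise maximum.

If $b$ is inducible, Lemma 1 provides vectors $X_i=(u_{ti}/T)_t\in\mathbb R^T_+$ with

$$\Big\|\bigvee_{i\in S}X_i\Big\|\le c_S\ \text{ for every pool }S,\qquad\text{with equality if }b_S>0.\tag{15}$$

For weighted periods, replace $1/T$ by the weight of period $t$. Inducibility enters only through (15), which justifies Remark 2.

Both constructions follow one template. Partition the classes into *groups*. Take a random set of *active* classes that contains at most one member of each group. Let $q(S)$ be the probability that $S$ contains an active class. Each group $g$ has a volume $\beta_g$ and a markup $\sigma_g\ge0$.

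- An active member of $g$ has demand $\beta_g$. Inactive classes have none.
- Each group is a pool of cost $q(g)$.
- Every other pool $S$ costs at least $(1+\sigma_S)q(S)$, where $\sigma_S$ is the largest markup of a group that meets $S$.
- All penalties equal $1+\max_g\sigma_g$.

**Lemma 7 (Cost of skipping a group).** *We have $\min J=\sum_g\beta_gq(g)$. Moreover, every plan satisfies*

$$J(b)-\min J\ \ge\ \mathcal E(b):=\sum_{g:b_g=0}\sigma_g\beta_gq(g).$$

*Proof.* Buying $\beta_g$ units of each group serves all demand. Given $b$, price an active member of $g$ at $1+\sigma_g\mathbf 1\{b_g=0\}$ and every inactive class at zero. These prices $U$ lie in $[0,p]$. They satisfy $\mathbb E\max_{i\in S}U_i\le c_S$ for each pool that $b$ buys. Weak duality gives $J(b)\ge\mathbb E\,U^\top D=\sum_g\beta_gq(g)+\mathcal E(b)$. ∎

**Proof of Theorem 2.** *Upper bound.* Use normalized units, and let $z=\sum_hb^0_h\mu_h$ for an optimal plan $b^0$. For each class with $p_i>1$, buy $z_i$ units of a pool with $\mu_{hi}=1$. These pools are tight for the constant price $\mathbf 1$. On $[0,p]$, the resulting plan satisfies

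$$\Gamma_b(u)\le\sum_iz_i(1-u_i)\le d|b^0|-g_{b^0}(u).$$

By (2), $J(b)\le dJ(b^0)$.

*Construction.* Fix $0<\gamma\le1/(4d)$, and let $N=\lfloor\log_dn\rfloor$. The classes are the words $x\in\mathbb Z_d^N$. The groups are the cosets of the subgroup generated by the all-ones word, each with volume $1$. Choose a coordinate $j$ and a symbol $a$ uniformly, and make $x$ active when $x_j=a$. Exactly one member of each group is active, so each group costs $1$.

Add a pool of cost $1-\gamma$ for each set $S$ of at most $d$ words that lies in a Hamming ball of radius $\gamma N$. Comparison with the center of the ball gives $q(S)\le1/d+\gamma$. The template therefore holds with a common markup $\sigma$ given by $1+\sigma=(1-\gamma)d/(1+d\gamma)$.

*Few groups can be bought.* Let $b$ be inducible. By (15), all $X_x$ lie in the unit ball of $\ell_1^T$. Cover this ball by at most $(9d/\gamma)^T$ balls of radius $\gamma/(3d)$. Color each word $x$ by a ball that contains $X_x$. Call a color *rare* if its fraction of the words is below $2de^{-\gamma^2N}$.

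For a set $\mathcal A$ of words and a uniform word $y$, Talagrand (1995, Proposition 2.1.1) gives

$$\mathbb P(\mathrm{dist}(y,\mathcal A)\ge\gamma N)\le e^{-\gamma^2N}/\mathbb P(\mathcal A).$$

Suppose that no member of a group $g$ has a rare color. A union bound gives a word $y$ within distance $\gamma N$ of each of its color classes. Choosing one such neighbor of $y$ for each member of $g$ gives an added pool $S$. Then

$$\Big\|\bigvee_{x\in g}X_x\Big\|\le\Big\|\bigvee_{x\in S}X_x\Big\|+d\cdot\frac{2\gamma}{3d}\le1-\frac\gamma3,$$

so $g$ is not bought.

The fraction of groups bought is therefore at most $2d^2e^{-\gamma^2N}(9d/\gamma)^T$. This is at most $\gamma$ if $1\le T\le c_0\log n$ and $c_0$ is small in terms of $d$ and $\gamma$. Lemma 7 gives a ratio of at least $1+(1-\gamma)\sigma$, which tends to $d$ as $\gamma\to0$. ∎

**Proof of Theorem 3.** *Upper bound.* Let $C\ge1$ be the constant of Theorem 1, and put $\varepsilon=2Cd^2/\ell$. If $\varepsilon\le1$, then $e^{Cd^2/\varepsilon}=e^{\ell/2}\le T/\log n$, and Theorem 1 applies. Otherwise $\rho_d(n,T)\le d\le1+2Cd^3/\ell$.

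*Construction.* It suffices to treat $d=2$. Set

$$L=\lceil\log_2(2+50T/\log n)\rceil,\qquad\kappa=\lceil\log_2(10^4L)\rceil,\qquad N=\lceil n^{1/3}\rceil.$$

Take a complete binary tree of depth $L$, and let $q_v=2^{-\mathrm{depth}(v)}$. Draw a uniform leaf and $N$ independent fair bits. There are two kinds of groups.

- *Tree groups.* Each non-root node $w$ has classes $(w,k)$ for $k=0,\dots,\kappa$. They are active when the random leaf is $w$ or a descendant of $w$. An internal node $v$ with children $v0,v1$ has the groups $\{(v0,k),(v1,k)\}$, with volume $1$ and markup $2^{-k}$.
- *Leaf groups.* Each leaf $w$ has $N$ further groups $\{x_j,y_j\}$, with volume $1/N$ and markup $1/40$. When $w$ is the random leaf, bit $j$ decides which of $x_j,y_j$ is active. Otherwise neither is active.

Every other set $S$ of one or two classes is a pool of cost $(1+\sigma_S)q(S)$. There are at most $2^{L+1}(\kappa+1+N)\le n$ classes for large $n$. Also,

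$$\min J=L(\kappa+1)+1=O(\ell\log\ell).$$

By Lemma 7, it remains to show that every inducible $b$ has $\mathcal E(b)>10^{-4}$. Suppose otherwise. We show that the tree confines some leaf to few periods, and that these periods cannot support its leaf groups.

*The leaves use nearly disjoint periods.* For an internal node $v$, let $s_v$ be the smallest markup among its bought groups. Let $Y_{v0},Y_{v1}$ be the vectors $X$ of that group's two classes. If no group at $v$ is bought, set $s_v=2$ and $Y_{v0}=Y_{v1}=0$.

Unless $s_v=2^{-\kappa}$, the group at $v$ with markup $s_v/2$ is not bought. Hence

$$\Sigma:=\sum_{v\text{ internal}}q_vs_v\le L2^{-\kappa}+2\mathcal E(b)\le3\cdot10^{-4}.$$

Let $w$ be a child of $v$. Applying (15) to the selected group and its two singletons gives

$$(1-s_v)q_w\le\|Y_w\|\le(1+s_v)q_w,\tag{16}$$

and this also holds when $s_v=2$.

For internal $w$, put $Z_w=Y_{w0}\vee Y_{w1}$. If $w$ has parent $v$ and $s=\max(s_v,s_w)$, we claim that

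$$\|(Y_w-Z_w)^+\|\le5sq_w.\tag{17}$$

If $s=2$, this follows from (16). Otherwise $\|Z_w\|=q_w$, and the parent–child pools give $\|Y_w\vee Y_{wa}\|\le(1+s)q_w$ for $a=0,1$. By (16), $\|(Y_{wa}-Y_w)^+\|\le2sq_w$, so $\|(Z_w-Y_w)^+\|\le4sq_w$. Adding $\|Y_w\|-\|Z_w\|\le sq_w$ proves (17).

Induction down the tree gives

$$Z_{\mathrm{root}}\le\bigvee_{w\text{ leaf}}Y_w+\sum_{w\text{ internal, non-root}}(Y_w-Z_w)^+.$$

By (17), the last sum has norm at most $10\Sigma$. Also $\|Z_{\mathrm{root}}\|\ge1-\Sigma$. Together with (16), this yields

$$\Big\|\bigvee_{w\text{ leaf}}Y_w\Big\|\ge1-11\Sigma,\qquad\sum_{w\text{ leaf}}\|Y_w\|\le1+\Sigma.$$

Assign each period to a leaf whose vector $Y_w$ is largest in that period. Let $\mathcal T_w$ be the set of periods assigned to $w$, and let $e_wq_w$ be the mass of $Y_w$ outside $\mathcal T_w$. Writing $v$ for the parent of $w$, we have the following averages over leaves:

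- the average of $e_w+s_v$ is at most $13\Sigma$;
- the average of $\#\mathcal T_w$ is $T2^{-L}$;
- the average fraction of leaf groups not bought is at most $40\mathcal E(b)$.

By Markov's inequality, some leaf $w$ has $e_w+s_v\le1/40$, has $\#\mathcal T_w\le4T2^{-L}\le0.08\log n$, and has at least $N/2$ bought leaf groups.

*This leaf has too few periods.* Let $q=2^{-L}$. The pool that joins $x_j$ to the selected class of $w$ gives $\|X_{x_j}\vee Y_w\|\le\frac{41}{40}q$. By (16), the mass of $X_{x_j}$ outside $\mathcal T_w$ is at most $(1/40+s_v+e_w)q\le q/20$.

For distinct bought groups $j$ and $j'$ at $w$, (15) gives

$$\|X_{x_j}\vee X_{y_j}\|=q,\qquad\|X_{x_{j'}}\vee X_{y_j}\|\le\tfrac{41}{40}\cdot\tfrac34\,q<0.77q.$$

Thus $\|X_{x_j}-X_{x_{j'}}\|>0.23q$. The restrictions of these vectors to $\mathcal T_w$ are therefore more than $q/8$ apart, and each has norm at most $q$. A volume comparison gives

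$$N/2\le17^{\#\mathcal T_w}\le n^{0.23}.$$

This contradicts $N\ge n^{1/3}$ for large $n$. ∎
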